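\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Amn}{\mathsf{Amn}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\Valid}{\mathit{Valid}}

\begin{document}

\title{Transitive Navigability Needs Only Logarithmic Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent navigates a maze whose rooms she observes through finitely many views. Deuser and Naumov showed that navigability is transitive if she has perfect recall, and that only a restricted form of transitivity survives if she has no memory. This article considers every memory in between that is updated from the observed views by a fixed, task-independent rule.

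The main result is that, for any fixed number of at least three views, transitivity in finite mazes costs exactly $(1+o(1))\log_2 t$ bits of memory after $t$ steps. With $O(\log t)$ bits it can be achieved in infinite mazes too, and the agent then has the same logic of navigability as an agent with perfect recall. We also show that, among the finite memories that treat all views alike, one has a greatest logic, and we give a sound and complete axiomatization of this logic.
\end{abstract}

\section{Introduction}

A delivery robot that can get from the lobby to the elevator, and from the elevator to an office, is expected to be able to get from the lobby to the office. When different places look alike to the robot, this depends on what the robot remembers. Consider the following system $T_1$:
$$
f\xrightarrow{\;0\;} b_1\xrightarrow{\;0\;} a_1\xrightarrow{\;0\;} b_2
\;\underset{0}{\overset{0}{\rightleftarrows}}\; a_2\xrightarrow{\;1\;} e .
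$$
It has six states and two instructions, $0$ and $1$. An instruction without a matching arrow stops the system. In each state the agent observes only the letter in its name, called its {\em view}. Let $T_0$ be the part of $T_1$ formed by the last four states. For sets of views $A$ and $C$, we write $A\rhd C$ if one strategy leads from every state with a view in $A$ to a state with a view in $C$.

\subsection{Memory and Transitivity}

An {\em amnesic} agent chooses her instruction from the current view alone. In $T_0$ she has $a\rhd b$ and $b\rhd e$. She does not have $a\rhd e$, because she would need instruction $0$ in state $a_1$ and instruction $1$ in state $a_2$.

We can try to repair this by giving her a flag for each view, raised when that view is seen. Now $a\rhd e$ holds in both systems: she uses instruction $1$ when she sees $a$ and flag $b$ is up, and instruction $0$ otherwise. But the flags create new abilities, and these must be composed too. In $T_1$ she has $f\rhd a$ and $a\rhd e$, and still not $f\rhd e$. Starting from $f$, she arrives at $a_1$ and at $a_2$ with the same flags.

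With perfect recall the problem disappears. Deuser and Naumov~\cite{dn-armstrong} proved that navigability then obeys exactly Armstrong's axioms~\cite{a74}, and that Transitivity is the only one of these axioms that an amnesic agent violates. In~\cite{dn} they asked what form of transitivity can be kept without perfect recall. They introduced the {\em restricted} navigability $A\rhd_B C$, in which the agent must stay within $B$ until she reaches $C$, and they axiomatized it for amnesic agents. Their central axiom is
\begin{equation}\label{dn transitivity}
A\rhd_B C\to(C\rhd_D E\to A\rhd_{B\cup D}E),\quad\mbox{where }B\cap D=\varnothing.
\end{equation}

We study their question for the agents between the two extremes. A {\em memory} is any rule that computes the agent's next internal state from her present internal state and her next view. The rule is fixed, and only the table from internal states to instructions is chosen for the task at hand. Flags, a window of recent views, and a full log are all memories. The size of a memory at time $t$ is the number of bits needed to name a state that it can reach within $t$ observations.

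\subsection{How Much Recall Does Transitivity Need?}

The example suggests that every repair causes a new failure, until the agent remembers everything. For the usual way of composing strategies this is essentially true. If the second strategy is started at the first visit to the intermediate set and is never interrupted, then the agent must recall the sequence of her views, up to consecutive repetitions.

However, a strategy that starts from a set $C$ works from {\em every} state with a view in $C$. Whenever the agent sees such a view, she may drop her current attempt, begin a new one, and forget what the old one required. She only has to leave some attempt undisturbed for long enough. The difficulty is that an attempt runs on a simulated copy of her own memory. This copy carries attempts of its own, and so on to an unbounded depth. We show how to time the restarts so that all these simulations together have a short description.

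Our results are as follows. The number $n$ of views is fixed, and all implicit constants depend on it.
\begin{enumerate}
\item A memory of $\log_2t+O((\log\log t)^3)$ bits validates~(\ref{dn transitivity}) {\em without the side condition} in all finite systems. If $n\ge3$, then every memory that does so has at least $\log_2t$ bits (Theorem~\ref{main theorem}). To first order, transitivity costs as much as one step counter, however many views there are.
\item A memory of $O(\log t)$ bits does the same in all systems, finite or infinite, and composition slows the agent down by at most a constant factor (Lemma~\ref{transitivity sound}). It validates exactly the same formulae as perfect recall, which takes $\Theta(t)$ bits if $n\ge 2$ (Theorems~\ref{soundness} and~\ref{completeness}).
\item If transitions have costs and $n\ge4$, then the {\em triangle inequality} for these costs does require $\Omega(t)$ bits (Theorem~\ref{triangle}).
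\end{enumerate}

\subsection{Universal Principles for Finite Memory}

We also determine how much transitivity a finite memory can save. Here we consider {\em symmetric} memories, those that are invariant under renaming of the views. One such memory validates~(\ref{dn transitivity}) under the side condition $A\cap D=\varnothing$: the second leg may overlap the first as long as it avoids the starting point. More generally, this memory can execute a branching sequence of legs, provided that each leg after the first avoids at least one of the junctions passed so far. We call this the Relay principle.

Relay and the axioms of~\cite{dn} form a sound and complete system for this memory, and {\em no symmetric finite memory validates anything more} (Theorems~\ref{soundness} and~\ref{completeness}). As a result, over finite systems and symmetric memories, every formula is either secured by a finite memory, or costs $(1+o(1))\log_2t$ bits, or is not secured by any memory. Provability tells which case occurs (Theorem~\ref{trichotomy}).

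\subsection{Literature Review}

The closest work is by Deuser and Naumov. Besides~\cite{dn-armstrong,dn}, they studied agents who choose a machine of a given finite size for each task~\cite{dn-bounded}. They found the size needed to compose two plans and axiomatized the resulting graded relation. In that setting the conclusion of the composition principle allows more memory than the premises do. Here the premises and the conclusion refer to the same memory.

Composition principles also hold in the logics of knowing how of Wang~\cite{w18} and of Li and Wang~\cite{lw17}, where plans are sequences of instructions of any length, and in the logic of Fervari, Herzig, Li, and Wang~\cite{fhlw17}, where executions are sequences of classes of states. Bulling and Jamroga~\cite{bj14} showed that perfect and imperfect recall give different validities in alternating-time temporal logic. Memories with a fixed update rule appear in the theory of games on graphs as arena-independent memories~\cite{blorv22}, and in reinforcement learning as agent states~\cite{dvz22,emv25}.

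We borrow several ideas. Our canonical system follows~\cite{dn} in using dedicated instructions and intermediate states for each provable formula. The new ingredients are instructions that test the agent's memory state and a counting argument about these tests. Restarts with growing cutoffs are familiar from Luby, Sinclair, and Zuckerman~\cite{lsz93}. Lemma~\ref{simon} is due to Simon~\cite{s75}. The packing of several nested counters into the space of one is in the spirit of the succinct progress measures of Jurdzi\'nski and Lazi\'c~\cite{jl17}.

\subsection{Article Outline}

Sections~\ref{syntax section} and~\ref{semantics section} give the language and its semantics. Section~\ref{axioms section} presents three logical systems, and Section~\ref{examples section} contains derivations in them. Section~\ref{memories section} constructs the memories and bounds their sizes. Soundness is proved in Section~\ref{soundness section}, completeness in Section~\ref{completeness section}, and the lower bounds in Section~\ref{lower section}. Section~\ref{conclusion section} states what remains open.

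\section{Syntax}\label{syntax section}

We use the language of~\cite{dn}. Fix a finite nonempty set $V$ of views and let $n=|V|$.

\begin{definition}
The set $\Phi$ consists of the formulae built by $\neg$ and $\to$ from the atoms $A\rhd_BC$, where $A,B,C\subseteq V$.
\end{definition}

Conjunction is the usual abbreviation, and we write $v$ for $\{v\}$. The unrestricted relation $A\rhd C$ of the introduction is $A\rhd_VC$.

\section{Semantics}\label{semantics section}

\begin{definition}
An epistemic transition system $(S,o,I,\{\to_i\}_{i\in I})$ consists of a set $S$ of states, a function $o:S\to V$, a nonempty set $I$ of instructions, and a binary relation $\to_i$ on $S$ for each $i\in I$. It is finite if $S$ and $I$ are finite.
\end{definition}

As in~\cite{dn}, an instruction may have several outcomes or none, and a view need not belong to any state.

A {\em history} is a nonempty word over $V$. We write $\last(h)$ for the last view of $h$, and $\alpha(h)$ for the set of views that occur in $h$. The empty word is $\epsilon$.

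\begin{definition}\label{memory}
A memory is an equivalence relation $\sim$ on histories such that $h\sim h'$ implies $\last(h)=\last(h')$ and $hv\sim h'v$ for each $v\in V$. It is finite if it has finitely many classes. It is symmetric if it is preserved by every permutation of $V$.
\end{definition}

The class $[h]$ is the agent's internal state after $h$. For $q=[h]$ we write $qv=[hv]$ and $\last(q)=\last(h)$. Let $g(t)$ be the number of classes that contain a history of length at most $t$. We say that the memory has $\log_2g(t)$ {\em bits}.

The {\em amnesic} memory identifies all histories with the same last view. {\em Perfect recall} is the equality relation. Our memories do not record instructions. For perfect recall this is no loss, since past instructions can be recomputed from past views.

\begin{definition}
A strategy for a memory $\sim$ is a function $s:V^+\to I$ that is constant on each class of $\sim$. A path under $s$ from $A\subseteq V$ is a finite or infinite sequence of states $w_0,w_1,\dots$ such that $o(w_0)\in A$ and
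$w_k\to_{s(o(w_0)\cdots o(w_k))}w_{k+1}$
whenever $w_{k+1}$ exists. It is maximal if it is not a proper prefix of another such path.
\end{definition}

\begin{definition}\label{sat}
A strategy $s$ witnesses $A\rhd_BC$ if every maximal path under $s$ from $A$ has a position $m$ such that $o(w_m)\in C$ and $o(w_k)\in B$ for all $k<m$. We write $T,\sim\;\vDash A\rhd_BC$ if some strategy for $\sim$ witnesses this atom in system $T$. The connectives are interpreted classically.
\end{definition}

A formula is {\em valid} for a memory if it holds in all systems, and {\em finitely valid} if it holds in all finite systems. For the amnesic memory this is the semantics of~\cite{dn}.

\begin{lemma}\label{open path}
Let $s$ witness $A\rhd_BC$. Every path under $s$ from $A$ that has no view in $C$ is finite, has all its views in $B$, and is not maximal. In a finite system the lengths of such paths are bounded.
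\end{lemma}
\begin{proof}
Extend the path to a maximal one. The position $m$ given by Definition~\ref{sat} lies beyond the original path, which proves the first statement. The second follows from the first by K\"onig's lemma.
\end{proof}

\section{Axioms}\label{axioms section}

Each of our logical systems contains the propositional tautologies and has Modus Ponens as its only rule. System $\Amn$ has the following axioms:
\begin{enumerate}
\item Reflexivity: $A\rhd_BC$, where $A\subseteq C$,
\item Augmentation: $A\rhd_BC\to(A\cup D)\rhd_B(C\cup D)$,
\item Disjoint Transitivity: $A\rhd_BC\to(C\rhd_DE\to A\rhd_{B\cup D}E)$, where $B\cap D=\varnothing$,
\item Early Bird: $A\rhd_BC\to A\rhd_{B\setminus C}C$,
\item Trivial Path: $A\rhd_\varnothing B\to(A\setminus B)\rhd_\varnothing\varnothing$,
\item Path to Nowhere: $A\rhd_B\varnothing\to A\rhd_\varnothing\varnothing$.
\end{enumerate}
Deuser and Naumov~\cite{dn} proved that its theorems are exactly the formulae valid for the amnesic memory. System $\Rec$ adds to $\Amn$ the axiom
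\begin{enumerate}
\item[7.] Transitivity: $A\rhd_BC\to(C\rhd_DE\to A\rhd_{B\cup D}E)$.
\end{enumerate}
The third system needs a definition.

\begin{definition}\label{itinerary}
An itinerary from $A$ to $C$ through $B$ is a finite set $R\subseteq V^+$, with sets $B_r\subseteq B$ and $C_r\subseteq V$ for each $r\in R$, such that
\begin{enumerate}
\item each view in $A\setminus C$, as a word of length one, belongs to $R$,
\item if $r\in R$ and $v\in C_r\setminus C$, then $rv\in R$,
\item if $r\in R$ and $|r|\ge2$, then $\alpha(r)\nsubseteq B_r$.
\end{enumerate}
\end{definition}

A word $r$ lists the junctions passed so far. The next leg goes from $\last(r)$ through $B_r$ to $C_r$. Unless it is the first leg, it avoids one of these junctions. System $\Fin$ adds to $\Amn$ the axiom
\begin{enumerate}
\item[8.] Relay: $\bigwedge_{r\in R}\big(\last(r)\rhd_{B_r}C_r\big)\to A\rhd_BC$, for each itinerary from $A$ to $C$ through $B$.
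\end{enumerate}

\section{Examples of Derivations}\label{examples section}

The first lemma is from~\cite{dn}.

\begin{lemma}\label{monotonicity}
$\vdash_\Amn A\rhd_BC\to A'\rhd_{B'}C'$, where $A'\subseteq A$, $B\subseteq B'$, and $C\subseteq C'$.
\end{lemma}
\begin{proof}
Reflexivity gives $A'\rhd_{B'\setminus B}A$ and $C\rhd_\varnothing C'$. Apply Disjoint Transitivity twice.
\end{proof}

\begin{lemma}\label{union}
Both $\Fin$ and $\Rec$ prove $\bigwedge_{a\in A}(a\rhd_BC)\to A\rhd_BC$.
\end{lemma}
\begin{proof}
In $\Fin$ this is Relay with $R=A$. In $\Rec$ use induction on $|A|$, starting from Reflexivity. By Augmentation, $A\rhd_BC$ and $a\rhd_BC$ imply $(A\cup a)\rhd_B(C\cup a)$ and $(C\cup a)\rhd_BC$. Transitivity then gives $(A\cup a)\rhd_BC$.
\end{proof}

\begin{lemma}\label{avoid start}
$\vdash_\Fin A\rhd_BC\to(C\rhd_DE\to A\rhd_{B\cup D}E)$, where $A\cap D=\varnothing$.
\end{lemma}
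\begin{proof}
Take the words $a$ and $ac$ for all $a\in A$ and $c\in C$. Assign the sets $(B,C)$ to the former and $(D,E)$ to the latter. This is an itinerary from $A$ to $E$ through $B\cup D$, and its premises follow by Lemma~\ref{monotonicity}.
\end{proof}

\section{Three Memories}\label{memories section}

We construct one finite memory and two logarithmic ones.

\subsection{Relay Memory}

For a word $h$ and a set $C\subseteq V$, the {\em cut} $h|C$ is the suffix of $h$ that begins at its first view from $C$. It is $\epsilon$ if there is no such view. For a sequence $\bar C=C_1,\dots,C_j$, let $h|\bar C$ be the result of making these cuts in order. In particular, $h|\bar C=h$ if $j=0$.

\begin{definition}\label{relay memory}
The relay memory is defined by recursion on $|\alpha(h)|$. Let $h\sim h'$ if $\last(h)=\last(h')$ and, for every sequence $\bar C$ of at most $n^2$ sets, the words $u=h|\bar C$ and $u'=h'|\bar C$ satisfy the following conditions:
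\begin{enumerate}
\item $\alpha(u)=\alpha(u')$,
\item if $u\ne\epsilon$, then $u$ and $u'$ have the same first view,
\item if $u\ne\epsilon$ and $\alpha(u)\ne\alpha(h)$, then $u\sim u'$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{relay is memory}
The relay memory is a symmetric finite memory.
\end{lemma}
\begin{proof}
The empty sequence shows that related histories have the same set of views. By induction on the size of this set, $\sim$ is an equivalence relation with finitely many classes, and it is preserved by permutations.

By the same induction we show that $h\sim h'$ implies $hv\sim h'v$. Fix $\bar C=C_1,\dots,C_j$. If $u\ne\epsilon$, then the cuts of $hv$ and $h'v$ are $uv$ and $u'v$, so conditions 1 and 2 persist. If also $\alpha(uv)\ne\alpha(hv)$, then $\alpha(u)\ne\alpha(h)$. Hence $u\sim u'$, and $uv\sim u'v$ by the induction hypothesis.

If $u=\epsilon$, let $i$ be the least index such that $h|C_1,\dots,C_i$ is empty. By condition 1 this index is the same for $h'$. The cuts of $hv$ and $h'v$ both equal $v$ if $v\in C_i\cap\dots\cap C_j$, and both are empty otherwise.
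\end{proof}

\subsection{Restart Schedules}

\begin{definition}\label{schedule}
A schedule consists of a memory $\approx$, called the control, and a set $P\subseteq V^+$ such that
\begin{enumerate}
\item $hx\in P$ for each word $h$ and each view $x\notin\alpha(h)$,
\item if $h\approx h'$, then $hx\in P$ if and only if $h'x\in P$.
\end{enumerate}
\end{definition}

A position of a word is an {\em $x$-restart} if it carries view $x$ and the prefix that ends there belongs to $P$. Let $h/x$ be the suffix of $h$ that begins at its last $x$-restart, or $\epsilon$ if $x\notin\alpha(h)$. Informally, $h/x$ is the history of the current attempt to navigate from $x$. We have
\begin{equation}\label{update}
(hv)/x=\begin{cases}
\epsilon&\mbox{if }x\notin\alpha(hv),\\
x&\mbox{if }v=x\mbox{ and }hv\in P,\\
(h/x)v&\mbox{otherwise.}
\end{cases}
\end{equation}
The word $h/x$, read as a history in its own right, has its own restarts. For $w\in V^*$ define $h/w$ by $h/\epsilon=h$ and $h/(xw)=(h/x)/w$. From now on, the empty word is equivalent only to itself.

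\begin{definition}\label{induced}
The relation induced by a schedule is given by $h\sim h'$ if $h/w\approx h'/w$ for all $w\in V^*$.
\end{definition}

\begin{lemma}\label{induced is memory}
The induced relation is a memory. If $h\sim h'$, then $\alpha(h)=\alpha(h')$ and $h/x\sim h'/x$ for each $x\in V$.
\end{lemma}
\begin{proof}
The second statement is immediate from Definition~\ref{induced}, since $h/x$ is empty exactly when $x\notin\alpha(h)$. The relation $\sim$ is an equivalence that refines $\approx$, so it determines the last view. It remains to show that $h\sim h'$ implies $(hv)/w\approx(h'v)/w$, which we do by induction on $|w|$. For $w=\epsilon$ this holds because $\approx$ is a memory. Let $w=xw'$. By Definition~\ref{schedule}, the same case of~(\ref{update}) applies to $h$ and $h'$. In the first two cases $(hv)/x=(h'v)/x$. In the third, apply the induction hypothesis to $h/x\sim h'/x$.
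\end{proof}

The next lemma is our tool for counting classes.

\begin{lemma}\label{description}
Let $u_1,\dots,u_m$ be histories. Suppose that we are given the $\approx$-class of each $u_i$ and, for each $i$ and $x$, either an index $i'$ with $u_i/x=u_{i'}$ or the $\sim$-class of $u_i/x$. These data determine the $\sim$-class of each $u_i$.
\end{lemma}
\begin{proof}
By induction on $|w|$, they determine the $\approx$-class of each $u_i/w$.
\end{proof}

A schedule is {\em settling} if every infinite word has only finitely many restarts. It is {\em patient} if, for every view $x$, every infinite word has arbitrarily long intervals without an $x$-restart. For example, perfect recall is induced by the settling schedule whose control is equality and whose only restarts are the first occurrences of views.

\subsection{Cyclic Memory}

Our first schedule moves the nested attempts onto a common periodic track, so that it suffices to count them. Fix a linear order on $V$. For $a\in U\subseteq V$, let $\gamma(U,a)$ be the infinite word that starts with $a$ and runs through $U$ cyclically in this order. For $x\in U$, let $\gamma(U,a,x)$ be its prefix that ends with the second occurrence of $x$. For example, $\gamma(\{a,b,c\},b,c)=bcabc$. Such a prefix contains every view in $U$, and its length is between $2$ and $2n$. Below, subsequences need not be contiguous.

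\begin{definition}
In the cyclic schedule, $hx\in P$ if either $x\notin\alpha(h)$, or $h$ begins with a view $a$ and $\gamma(\alpha(hx),a,x)$ is a subsequence of $hx$ but not of $h$. The control identifies two histories if they have the same first view, the same last view, and the same subsequences of length at most $2n$. The induced memory is the cyclic memory.
\end{definition}

The subsequences of $hv$ of length at most $2n$ are determined by those of $h$ and by $v$. Hence the control is a finite memory and Definition~\ref{schedule} is satisfied.

\begin{lemma}\label{few restarts}
In the cyclic schedule, every word has at most $n+1$ $x$-restarts for each view $x$. In particular, this schedule is settling.
\end{lemma}
\begin{proof}
Apart from the first occurrence of $x$, there is at most one $x$-restart for each value of $\alpha$ on the prefixes of the word. There are at most $n$ such values.
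\end{proof}

\begin{lemma}[Simon~\cite{s75}]\label{simon}
If $u\ne\epsilon$ and the words $uy$ and $y$ have the same subsequences of length at most $k$, then $y$ has a prefix $y_1\cdots y_k$ with $\alpha(u)\subseteq\alpha(y_1)\subseteq\dots\subseteq\alpha(y_k)$.
\end{lemma}
\begin{proof}
We use induction on $k$. If $k\ge1$, then $\alpha(u)\subseteq\alpha(y)$. Write $y=y_1y'$, where $y_1$ is the shortest prefix with $\alpha(u)\subseteq\alpha(y_1)$. Its last view $x$ belongs to $\alpha(u)$ and occurs in $y_1$ only once. If $z$ is a subsequence of $y$ and $|z|<k$, then $xz$ is a subsequence of $uy$ and hence of $y$. Thus $z$ is a subsequence of $y'$. Apply the induction hypothesis to $y_1$ and $y'$.
\end{proof}

\begin{lemma}\label{cyclic size}
The cyclic memory has $O(\log t)$ bits.
\end{lemma}
\begin{proof}
Let $\sigma(h)$ be the set of subsequences of $h$ of length at most $2n^2$. Let $g_k(t)$ be the number of classes that contain a history $h$ with $|h|\le t$ and $|\sigma(h)|\le k$. Then $g_0=0$, and $g_k=g$ for some $k$ that depends only on $n$. It therefore suffices to prove that
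\begin{equation}\label{recurrence}
g_k(t)=O\big(t\cdot(g_{k-1}(t)+1)^{n^2+2n}\big).
\end{equation}
Take a history $h$ with $|h|\le t$ and $|\sigma(h)|\le k$. Write $h=uy$, where $y$ is the shortest suffix with $\sigma(y)=\sigma(h)$. Call the proper suffixes of $y$, including $\epsilon$, {\em short}. There are at most $g_{k-1}(t)+1$ possibilities for the class of a short word.

\noindent{\em Case I:} $u=\epsilon$. Each word $h/x$ is either $h$ or short. By Lemma~\ref{description}, the class of $h$ is determined by a bounded amount of data and the classes of at most $n$ short words.

\noindent{\em Case II:} $u\ne\epsilon$. Lemma~\ref{simon} gives $2n^2$ factors of $y$. Some $2n$ consecutive factors have the same set $U$ of views. Let $\hat y$ be the prefix of $y$ that ends with these factors. Then $\alpha(u\hat y)=U$, and every word in $U^{2n}$ is a subsequence of $\hat y$.

Let $a$ be the first view of $h$. Match $\gamma(U,a)$ greedily from the left in $u\hat y$, for as long as possible, at positions $1=p_1<p_2<\cdots$. Let $h_i$ be the suffix of $h$ that begins at $p_i$, and let $j$ be the largest index with $p_j\le|u|+1$. The positions $p_{j+1},\dots,p_{j+2n-1}$ exist, because every word in $U^{2n-1}$ is a subsequence of $\hat y$ without its first view. The words $h_{j+1},\dots,h_{j+2n-1}$ are short.

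Let $i\le j$, and let $b$ be the first view of $h_i$. Since $y$ is a suffix of $h_i$, we have $\sigma(h_i)=\sigma(h)$. Thus the $\approx$-class of $h_i$ is determined by $b$ and the $\approx$-class of $h$. Now consider the prefix of $h_i$ that ends where $\hat y$ ends. Its subsequences of length at most $2n$ are exactly the words of those lengths over $U$. So its $\approx$-class depends on $i$ only through $b$. Therefore, the restarts of $h_i$ that lie after $\hat y$, viewed as positions of $h$, also depend on $i$ only through $b$. For each pair $(b,x)$ there are three possibilities.
\begin{enumerate}
\item There is an $x$-restart after $\hat y$. Then $h_i/x$ is a short word that depends only on $b$ and $x$.
\item There is none, and $x\notin U$. Then $h_i/x=\epsilon$.
\item There is none, and $x\in U$. Let $d=|\gamma(U,b,x)|-1$, so that $1\le d\le2n-1$. The greedy match of $\gamma(U,b,x)$ in $h_i$ is $p_i,\dots,p_{i+d}$. From $p_{i+d}$ to the end of $\hat y$, the set of views seen by $h_i$ is exactly $U$. Hence $p_{i+d}$ is the last $x$-restart of $h_i$, and $h_i/x=h_{i+d}$.
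\end{enumerate}
Apply Lemma~\ref{description} to $h_1,\dots,h_j$. The class of $h=h_1$ is determined by its $\approx$-class, the set $U$, the number $j\le t$, the possibility that occurs for each pair $(b,x)$, and the classes of at most $n^2+2n$ short words. This proves~(\ref{recurrence}).
\end{proof}

\subsection{Counter Memory}

Our second schedule restarts so often that few attempts are alive at any time. It uses a counter to become more patient gradually. Every nested attempt needs a counter of its own, so we design the counters to share their digits.

For a history $h$, let $h^-$ be its longest suffix, possibly empty, with fewer distinct views than $h$. This suffix lacks exactly one view of $h$, namely the one seen least recently. The last position of a word $hv$ is
\begin{enumerate}
\item {\em new} if $v\notin\alpha(h)$,
\item a {\em tick} if $v\in\alpha(h)\setminus\alpha(h^-)$,
\item {\em quiet} if $v\in\alpha(h^-)$.
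\end{enumerate}
Other positions are classified by the prefixes that end there. If the last position is quiet, then $(hv)^-=h^-v$. If it is a tick, then $(hv)^-$ is a proper suffix of $h^-v$. Thus, after a new position or a tick, every nonempty suffix of $(hv)^-$ ends with a position that is new in that suffix.

Let $\pow(m)$ be the least power of two that is at least $m$.

\begin{definition}
The counter $\kappa$ is defined by recursion on length. Let $\kappa(\epsilon)=1$, and let $\kappa(hv)$ be
\begin{enumerate}
\item $1$, if the last position is new,
\item $\kappa(h)+1$, if it is a tick,
\item $\kappa(h)$ rounded up to a multiple of $\pow(\kappa(h^-v))$, if it is quiet.
\end{enumerate}
\end{definition}

Split the part of a history $h$ that starts at its last new position into {\em epochs}. Each epoch consists of a new position or a tick, together with all quiet positions that directly follow it. The {\em weight} of an epoch is $\pow(\kappa(u^-))$, where $u$ is the prefix of $h$ that ends with this epoch.

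\begin{lemma}\label{counter lemma}
For every history $h$,
\begin{enumerate}
\item $\kappa(h)$ is a positive multiple of $\pow(\kappa(h^-))$,
\item $\kappa(h)$ is determined by the sequence of the weights of the epochs of $h$, and it is at most their sum,
\item $\kappa(h)\le2^n|h|$.
\end{enumerate}
Moreover, $\kappa$ tends to infinity on the prefixes of every infinite word.
\end{lemma}
\begin{proof}
Statement 1 holds by definition if the last position is quiet. Otherwise $\kappa(h^-)=1$.

The counter can decrease only at a new position. While a prefix $u$ runs through an epoch, the word $u^-$ grows without acquiring new views, so $\kappa(u^-)$ does not decrease. The successive roundings within the epoch therefore amount to one rounding to a multiple of its weight. Thus $\kappa(h)$ is obtained from $0$ by passing, for each epoch in turn, to the next larger multiple of its weight. This proves statement 2.

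Let $\ell(h)$ be the total length of the epochs of $h$. We show that $\kappa(h)\le2^k\ell(h)$ by induction on $k=|\alpha(h)|$. If $k=1$, then all weights equal $1$. Let $k>1$, and let the prefix $u$ end with an epoch of length $m$. The first position of this epoch is the last new position of $u^-$, so $\ell(u^-)=m$. The weight of the epoch is at most $2\kappa(u^-)\le2^km$. Summing over the epochs completes the induction and gives statement 3.

For the final statement, use induction on the number of views in the infinite word. Eventually no position is new, so $\kappa$ does not decrease. If there are infinitely many ticks, we are done. Otherwise, the words $h^-$ are eventually the successive prefixes of one infinite word with fewer views, and $\kappa(h)\ge\kappa(h^-)$ by statement 1.
\end{proof}

The {\em recency order} of $h$ lists $\alpha(h)$ in the order of last occurrences. The {\em counter vector} of $h$ is $(\kappa(h),\kappa(h^-),\kappa(h^{--}),\dots,\kappa(\epsilon))$. Let $\lambda(m)=\lceil\log_2\log_2(m+3)\rceil$.

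\begin{definition}\label{counter schedule}
In the counter schedule, $P$ is defined by recursion on length: $hx\in P$ if either $x\notin\alpha(h)$, or $x$ occurs in $h/x$ at least $\lambda(\kappa(h))$ times. The control identifies two histories if they have the same recency order, the same counter vector, and, for each $x$, the same number of occurrences of $x$ in $h/x$. The induced memory is the counter memory.
\end{definition}

\begin{lemma}\label{counter patient}
Definition~\ref{counter schedule} specifies a patient schedule, and the counter memory is symmetric.
\end{lemma}
\begin{proof}
The recency order of $h$ determines $\last(h)$. Together with $v$, it determines the recency order of $hv$ and the kind of its last position. If this position is new or a tick, then the counter vector of $hv$ is $(1,1,\dots,1)$ or $(\kappa(h)+1,1,\dots,1)$. If it is quiet, then the vector of $(hv)^-=h^-v$ is determined by induction on $|\alpha(h)|$, and hence so is $\kappa(hv)$. The $\approx$-class of $h$ also determines whether $hv\in P$, and then the numbers of occurrences are updated by~(\ref{update}). Thus Definition~\ref{schedule} is satisfied.

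If an $x$-restart other than the first occurs at the end of a prefix $hx$, then the previous $x$-restart is at least $\lambda(\kappa(h))$ positions earlier. This bound tends to infinity by Lemma~\ref{counter lemma}, so the schedule is patient. Finally, all the definitions in this subsection commute with permutations of $V$.
\end{proof}

\begin{lemma}\label{counter size}
The counter memory has at most $\log_2t+O((\log\log t)^3)$ bits.
\end{lemma}
\begin{proof}
Let $|h|\le t$, let $M=2^nt$, and let $L=\lambda(M)=O(\log\log t)$. By Lemma~\ref{counter lemma}, the counter of every factor of $h$ is at most $M$. Call a nonempty suffix of $h$ {\em late} if its first view occurs in it at most $L$ times. There are at most $nL$ late suffixes. For each suffix $u$ of $h$, the word $u/x$ is empty or late by Definition~\ref{counter schedule}.

Apply Lemma~\ref{description} to the list that consists of $h$ and its late suffixes. The table of the operations $/x$ on this list, the recency orders, and the numbers of occurrences take $O(L\log L)$ bits. It remains to describe the counter vectors.

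Write the vector of $h$ as $(\kappa_k,\dots,\kappa_0)$, and let $2^{m_i}=\pow(\kappa_i)$. Here $m_0=0$. There are at most $(\log_2M+2)^n$ choices for the exponents. Once they are fixed, $\kappa_i$ is a positive multiple of $2^{m_{i-1}}$ that does not exceed $2^{m_i}$. So the number of vectors with these exponents is at most
$$
\prod_{i=1}^k2^{m_i-m_{i-1}}=2^{m_k}\le2M.
$$
Thus the vector of $h$ takes $\log_2t+O(\log\log t)$ bits.

Let $u$ be a late suffix with first view $x$. The word $u^-$ is the longest suffix of $h$ with $|\alpha(u)|-1$ distinct views, so it is one of $h^-,h^{--},\dots$. Hence the only entry of the vector of $u$ that is still unknown is $\kappa(u)$. As $u$ is read from left to right, consider the number of views that have been seen, but less recently than $x$. This number is less than $n$. It can grow only at an occurrence of $x$, and it decreases at each tick whose view is not $x$. Therefore $u$ has at most $nL$ epochs. Each weight is a power of two not exceeding $2M$. By statement 2 of Lemma~\ref{counter lemma}, $\kappa(u)$ takes $O(L\log\log t)$ bits. All late suffixes together take $O(L^2\log\log t)$ bits.
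\end{proof}

\section{Soundness}\label{soundness section}

We first treat the axioms that do not involve composition.

\begin{lemma}\label{easy sound}
Reflexivity, Augmentation, Early Bird, Trivial Path, and Path to Nowhere are valid for every memory.
\end{lemma}
\begin{proof}
Any strategy witnesses Reflexivity, with $m=0$. A witness of $A\rhd_BC$ also witnesses the conclusion of Augmentation, with $m=0$ on the paths from $D$. It witnesses the conclusion of Early Bird, with the least possible $m$. Every state begins a maximal path, so $A\rhd_\varnothing B$ implies that no state has a view in $A\setminus B$, and $A\rhd_B\varnothing$ implies that no state has a view in $A$. The conclusions of the last two axioms then hold vacuously.
\end{proof}

\begin{lemma}\label{transitivity sound}
Transitivity is valid for the memory induced by a settling schedule, and finitely valid for the memory induced by a patient schedule. For the cyclic memory, if the witnesses of the two premises always reach their goals within $t_1$ and $t_2$ steps, then the conclusion has a witness that does so within $t_1+n(n+1)t_2$ steps.
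\end{lemma}
\begin{proof}
Let $s_1$ witness $A\rhd_BC$ and let $s_2$ witness $C\rhd_DE$. Fix a linear order on $V$ and define
$$
s(h)=\begin{cases}
s_1(h)&\mbox{if }\alpha(h)\cap C=\varnothing,\\
s_2(h/x)&\mbox{otherwise, where }x=\min(\alpha(h)\cap C).
\end{cases}
$$
This is a strategy by Lemma~\ref{induced is memory}. Consider a maximal path under $s$ from $A$. Until it meets a view in $C$, it is a path under $s_1$. By Lemma~\ref{open path} it does meet such a view, and all earlier views are in $B$.

From that position on, at each step the argument $h/x$ of $s_2$ either grows by the current view or is reset to the one-letter word $x\in C$. This follows from~(\ref{update}), because $x$ changes only at the first occurrence of its new value. The resets divide the rest of the path into {\em attempts}, each of which is a path under $s_2$ from $C$. By Lemma~\ref{open path}, as long as no attempt has met $E$, the views stay in $D$ and the path continues. So it suffices to show that some attempt meets $E$.

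Suppose that none does. Then the path is infinite and $x$ is eventually constant. If the schedule is settling, then the last attempt is infinite. If the schedule is patient, then no finite number bounds the lengths of the attempts. The former contradicts Lemma~\ref{open path} in any system, and the latter contradicts it in a finite system.

For the cyclic memory there are at most $n(n+1)$ attempts by Lemma~\ref{few restarts}. Before $E$ is reached, each of them issues at most $t_2$ instructions.
\end{proof}

\begin{lemma}\label{relay sound}
Relay is valid for the relay memory.
\end{lemma}
\begin{proof}
Suppose that some itinerary from $A$ to $C$ through $B$ has all its premises true in a system $T$. Choose such an itinerary with $|R|$ as small as possible. Deleting the words that have a nonempty prefix outside $R$ leaves an itinerary, so $R$ is closed under nonempty prefixes.

Suppose that two words $r,ru\in R$ with $u\ne\epsilon$ have the same last view and the same set of views. Delete all words with prefix $r$. Then, for each deleted word $ruz$, insert $rz$ with the sets assigned to $ruz$. This gives a smaller itinerary with true premises, which is impossible. Hence the nonempty prefixes of a word in $R$ have distinct pairs $(\alpha,\last)$, and so this word has length at most $n^2$.

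For each $r\in R$, let $s_r$ witness $\last(r)\rhd_{B_r}C_r$. Given a history $h$ and a word $r=v_1\cdots v_j\in R$, let $h_1=h$ and $h_{i+1}=h_i|C_{v_1\cdots v_i}$ for $i\le j$. Say that $h$ is {\em on leg} $r$ if $h_i$ begins with $v_i$ for each $i\le j$ and $h_{j+1}=\epsilon$. A history is on at most one leg. Let $s(h)=s_r(h_j)$ if $h$ is on leg $r$ and either $j=1$ or $\alpha(h_j)\ne\alpha(h)$. In all other cases let $s(h)$ be a fixed instruction. Since $j\le n^2$, Definition~\ref{relay memory} shows that $s$ is constant on classes.

Consider a maximal path under $s$ from $A$. If its first view is in $C$, there is nothing to prove. Otherwise this view is a word in $R$, and the corresponding leg begins at the first position. Suppose in general that a leg $r$ of length $j$ begins at position $p$, in the sense that the cuts $h_1,\dots,h_j$ begin with the views of $r$ and $h_j$ begins at $p$. Suppose also that all views before $p$ are in $B$.

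Until $C_r$ is met, the history is on leg $r$. We show by induction on time that the segment starting at $p$ is a path under $s_r$ up to that moment. If it is such a path so far and has not met $C_r$, then $\alpha(h_j)\subseteq B_r$ by Lemma~\ref{open path}. If $j\ge2$, then some view of $r$ lies outside $B_r$, and this view occurs in $h$. Hence $\alpha(h_j)\ne\alpha(h)$. So $s(h)=s_r(h_j)$ for every $j$, which completes the induction.

By Lemma~\ref{open path}, the segment therefore stays in $B_r\subseteq B$ until it reaches a view $v\in C_r$. Either $v\in C$, or leg $rv$ begins at that position. Since $R$ is finite, the path eventually reaches $C$.
\end{proof}

\begin{lemma}\label{disjoint sound}
Disjoint Transitivity is valid for the relay memory.
\end{lemma}
\begin{proof}
Let $A\rhd_BC$ and $C\rhd_DE$ hold, where $B\cap D=\varnothing$. For the views in $A\setminus D$, use the itinerary from Lemma~\ref{avoid start}. Its premises hold, because a witness remains a witness when the starting set shrinks. A view $a\in A\cap D$ is not in $B$, so either $a\in C$ or no state has view $a$. In both cases $a\rhd_DE$ holds, and we add the word $a$ with the sets $(D,E)$. Now apply Lemma~\ref{relay sound}.
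\end{proof}

Lemmas~\ref{easy sound}--\ref{disjoint sound}, together with Lemmas~\ref{few restarts} and~\ref{counter patient}, give the soundness theorem.

\begin{theorem}\label{soundness}
Every theorem of $\Fin$ is valid for the relay memory. Every theorem of $\Rec$ is valid for perfect recall and for the cyclic memory, and finitely valid for the counter memory.
\end{theorem}

\section{Completeness}\label{completeness section}

We prove two completeness theorems at once. Throughout this section one of the following settings is fixed.
\begin{enumerate}
\item[(F)] $X$ is a maximal $\Fin$-consistent set, $\sim$ is any symmetric finite memory, and $\equiv$ is the same memory as $\sim$.
\item[(R)] $X$ is a maximal $\Rec$-consistent set, $\sim$ is any memory, and $\equiv$ is the amnesic memory.
\end{enumerate}
In both settings $\equiv$ is finite and $\sim$ refines it. The agent uses $\sim$, while the canonical system $T(X)$ is built from $\equiv$. In this section $[h]$ denotes a class of $\equiv$. Let $Q$ be the set of these classes and let $N=|Q|^2$.

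\subsection{Valid Views and Tasks}

Following~\cite{dn}, let $\Valid$ be the set of views $v$ such that $v\rhd_\varnothing\varnothing\notin X$.

\begin{definition}
A task is a triple $(A,B,C)$ of nonempty subsets of $\Valid$ such that $A\subseteq B$, $B\cap C=\varnothing$, and $A\rhd_BC\in X$.
\end{definition}

The next lemma condenses several lemmas of~\cite{dn}.

\begin{lemma}\label{normal form}
Let $A\rhd_BC\in X$. Put $A'=(A\setminus C)\cap\Valid$, $B'=(B\setminus C)\cap\Valid$, and $C'=C\cap\Valid$. If $A'\ne\varnothing$, then $(A',B',C')$ is a task.
\end{lemma}
\begin{proof}
Let $Z=V\setminus\Valid$. Removing the views of $Z$ one at a time, by Augmentation and Disjoint Transitivity, gives $(C\cup Z)\rhd_\varnothing C'\in X$. Lemma~\ref{monotonicity} and Early Bird give $A'\rhd_{B'}(C\cup Z)\in X$. Hence $A'\rhd_{B'}C'\in X$.

Let $a\in A'$. Lemma~\ref{monotonicity} and Early Bird give $a\rhd_\varnothing(B'\cup C')\in X$. Since $a$ is valid and $a\notin C'$, Trivial Path forces $a\in B'$. Finally, if $C'=\varnothing$, then Path to Nowhere contradicts the validity of $a$.
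\end{proof}

\subsection{Instructions, States, and Transitions}

To carry out a task, the agent must report at every step the memory state that she would have if her navigation had begun with this task.

\begin{definition}
The instructions of $T(X)$ are the pairs $(\tau,q)$, where $\tau$ is a task and $q\in Q$, and one more instruction that has no transitions. The states are
\begin{enumerate}
\item the rooms $v\in\Valid$, where room $v$ has view $v$,
\item the corridors $(\tau,q,k)$, where $\tau=(A,B,C)$ is a task, $q\in Q$, $\last(q)\in B$, and $1\le k\le N$. Such a corridor has view $\last(q)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{canonical to}
Let $w$ be a state and let $(\tau,q)$ be an instruction with $\tau=(A,B,C)$.
\begin{enumerate}
\item If $w=(\tau,q,k)$ for some $k$, then the instruction is a continuation at $w$.
\item Otherwise, if $o(w)\in A$ and $q=[o(w)]$, then it is a launch at $w$, and we put $k=0$.
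\end{enumerate}
In these two cases the instruction leads from $w$ to every room in $C$ and, if $k<N$, to every corridor $(\tau,qv,k+1)$ with $v\in B$. There are no other transitions.
\end{definition}

Note that $T(X)$ is finite and that the views of all its states are valid.

\subsection{Provability Implies Satisfiability}

\begin{lemma}\label{provable implies true}
If $A\rhd_BC\in X$, then $T(X),\sim\;\vDash A\rhd_BC$.
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{normal form}. A path from $A$ starts with a view in $C$ or in $A'$, and only the latter paths need attention. If $A'=\varnothing$, any strategy will do. Otherwise, let $\tau=(A',B',C')$ and $s(h)=(\tau,[h])$. This is a strategy because $\sim$ refines $\equiv$.

At a state with a view in $A'$, the first instruction is a launch or a continuation. By induction, until a room in $C'$ is reached, every later state is a corridor $(\tau,[h],k)$, where $h$ is the current history. Thus every later instruction is a continuation. The path cannot stop before it reaches $C'$, since $C'\ne\varnothing$. It cannot stay in corridors forever, since $k$ increases. All its views before $C'$ are in $B'\subseteq B$.
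\end{proof}

\subsection{Satisfiability Implies Provability}

Fix sets $F,G\subseteq V$.

\begin{definition}\label{good}
The good histories form the least set that satisfies the following two rules.
\begin{enumerate}
\item If $\last(h)\in G$, then $h$ is good.
\item Let $\last(h)\rhd_YZ\in X$, let $Y\subseteq F$, and let $hz$ be good for each $z\in Z$. In setting (F), assume also that $|h|=1$ or $\alpha(h)\nsubseteq Y$. Then $h$ is good.
\end{enumerate}
All other histories are bad.
\end{definition}

\begin{lemma}\label{good lemma}
Whether a history $h$ of length at least two is good depends only on $\alpha(h)$ and $\last(h)$. If each view in a set $E$ is a good history, then $E\rhd_FG\in X$.
\end{lemma}
\begin{proof}
The first statement follows by induction on Definition~\ref{good}.

In setting (F), choose a finite derivation tree for each view in $E\setminus G$, using rule 1 wherever it applies. The histories derived by rule 2, with their sets $Y$ and $Z$, form an itinerary from $E$ to $G$ through $F$. Its premises belong to $X$, so Relay applies.

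In setting (R), we have $\last(h)\rhd_FG\in X$ for every good $h$. This follows by induction, using Reflexivity for rule 1, and Lemma~\ref{union} and Transitivity for rule 2. One more application of Lemma~\ref{union} completes the proof.
\end{proof}

\begin{lemma}\label{true implies provable}
If $T(X),\sim\;\vDash E\rhd_FG$, then $E\rhd_FG\in X$.
\end{lemma}
\begin{proof}
Let $s$ witness $E\rhd_FG$, and suppose that this formula is not in $X$. By Lemma~\ref{good lemma}, some view $e\in E$ is bad. This view is valid, since otherwise rule 2 would apply with $Y=Z=\varnothing$.

Call a finite path under $s$ {\em critical} if it starts in room $e$, it has no view in $G$, its history $h$ is bad, and $s(h)$ is not a continuation at its last state. Room $e$ alone is a critical path. We show that every critical path has a longer critical extension. This produces an infinite path without views in $G$, which contradicts Lemma~\ref{open path}.

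Take a critical path with history $h$, and let $x=\last(h)$. By Lemma~\ref{open path} it is not maximal, so $s(h)$ is a launch. That is, $s(h)=(\tau,[x])$, where $\tau=(A,B,C)$ and $x\in A$. Put
$$
Y=\{y\in B\mid hy\mbox{ is bad}\},\qquad Z=C\cup(B\setminus Y).
$$
Then $B\setminus Z=Y$, so $x\rhd_YZ\in X$ by Lemma~\ref{monotonicity} and Early Bird. If $y\in Y$, then $y\notin G$, and the path extends to a corridor with view $y$. Hence $Y\subseteq F$ by Lemma~\ref{open path}. Since $h$ is bad, rule 2 does not apply to $Y$ and $Z$. This leaves two cases.

\noindent{\em Case I:} $hc$ is bad for some $c\in C$. Extend the path to room $c$. We have $c\notin G$, and no instruction is a continuation at a room. So the extension is critical.

\noindent{\em Case II:} the setting is (F), $|h|\ge2$, and the set $U=\alpha(h)$ is contained in $Y$.

\begin{claim}\label{counting claim}
There is a word $z\in U^*$ such that $s(hz)\ne(\tau,[xz])$.
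\end{claim}

\noindent{\em Proof of Claim.}
Suppose that there is none. For a history $u$, let $Q_u=\{[uz]\mid z\in U^*\}$. Since $s$ is constant on classes, $[hz]\mapsto[xz]$ is a well-defined map from $Q_h$ onto $Q_x$. The transposition of $e$ and $x$ preserves $U$, so $|Q_x|=|Q_e|$ by symmetry. Also $Q_h\subseteq Q_e$, because $h\in eU^*$. These sets are finite, and therefore $Q_h=Q_e$.

Choose $z_0\in U^*$ with $hz_0\sim e$. Then $s(ez)=s(hz_0z)=(\tau,[xz_0z])$ for every $z\in U^*$. Write $h=h'x$, where $h'\in eU^*$. It follows that $s(h')=(\tau,q)$ and $s(h)=(\tau,qx)$ for some $q$. The last state of the path was reached by instruction $(\tau,q)$, and its view $x$ is not in $C$. Hence this state is a corridor $(\tau,qx,k)$. So $s(h)$ is a continuation there, although the path is critical. \qed

\medskip
Take a shortest word $z$ as in Claim~\ref{counting claim}. It is nonempty. The pair $([hz],[xz])$ determines whether $z$ has the stated property, and it determines the corresponding pair for each extension of $z$. So the prefixes of $z$ have distinct pairs, and $|z|<N$. By the minimality of $z$, the path extends under $s$ through the corridors $(\tau,[xz'],|z'|)$, where $z'$ ranges over the nonempty prefixes of $z$. At the last of them, $s(hz)$ is not a continuation. The added views belong to $U$, so they are not in $G$.

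Finally, let $y=\last(z)$. Then $y\in Y$, so $hy$ is bad. The histories $hy$ and $hz$ have the same set of views and the same last view. By Lemma~\ref{good lemma}, $hz$ is bad. Thus the extension is critical.
\end{proof}

\subsection{Completeness: The Final Steps}

\begin{theorem}\label{completeness}
If $\phi$ is finitely valid for some memory, then $\vdash_\Rec\phi$. If $\phi$ is finitely valid for some symmetric finite memory, then $\vdash_\Fin\phi$.
\end{theorem}
\begin{proof}
Let $\sim$ be the memory in question, and suppose that $\phi$ is not provable in the corresponding system. Extend $\{\neg\phi\}$ to a maximal consistent set $X$. By Lemmas~\ref{provable implies true} and~\ref{true implies provable}, an atom holds in $T(X)$ exactly when it belongs to $X$. Induction on the connectives extends this to all formulae. Hence $\phi$ fails in the finite system $T(X)$.
\end{proof}

Thus $\Rec$ is the greatest logic that any memory can have, and $\Fin$ is the greatest logic that a symmetric finite memory can have. Both are attained, by Theorem~\ref{soundness}.

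\section{Lower Bounds}\label{lower section}

In this section memories need not be symmetric unless we say so, and $[h]$ is again a class of the agent's memory $\sim$. We begin with a standard observation.

\begin{lemma}\label{gap}
If a memory is not finite, then $g(t)\ge t$ for all $t\ge1$.
\end{lemma}
\begin{proof}
If $g(t+1)=g(t)$, then each history of length $t+1$ is equivalent to a shorter one. By Definition~\ref{memory}, so is each longer history, and the memory is finite. Hence $g$ is strictly increasing.
\end{proof}

Both lower bounds use the following test, which is a small version of the canonical system.

\begin{definition}\label{test}
Let $x\in U\subseteq V$, let $e\in V\setminus U$, and let $N\ge2$. The states of the test system $T(U,x,e,N)$ are $e$ and the words $u\in U^+$ of length at most $N$ that either avoid $x$ or begin with $x$. The view of a state is its last letter. The instructions are $*$ and the classes $[u]$ of the states $u$ that begin with $x$. The transitions from a state $u\ne e$ are as follows.
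\begin{enumerate}
\item If $\last(u)\ne x$, then $*$ leads to state $x$. If $u$ avoids $x$, then $*$ also leads to each state $uv$ with $v\in U\setminus\{x\}$.
\item Continuation: if $u$ begins with $x$ and $|u|\ge2$, then $[u]$ leads to $e$ and to each state $uv$ with $v\in U$.
\item Launch: if $\last(u)=x$ and $[x]$ is not a continuation at $u$, then $[x]$ leads to $e$ and to each state $xv$ with $v\in U$.
\end{enumerate}
There are no other transitions.
\end{definition}

\begin{lemma}\label{test lemma}
In the test system, $U\rhd_Vx$ has a witness that makes no launches, and $x\rhd_Ve$ has a witness that makes at most one launch on each path.
\end{lemma}
\begin{proof}
For the first atom, always use $*$. For the second, use $[h]$ after history $h$ if this is an instruction, and $*$ otherwise. The first step is a launch or a continuation. Afterwards, until $e$ is reached, the current state is a word equivalent to the current history. So each later step is a continuation, and it either lengthens the state or leads to $e$.
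\end{proof}

\begin{lemma}\label{no finite}
Let $n\ge3$. For every finite memory there are views $a,b,e$ and a finite system in which $a\rhd_Vb$ and $b\rhd_Ve$ hold, but $a\rhd_Ve$ does not.
\end{lemma}
\begin{proof}
Choose a set $U$ of two views and a view $e\notin U$. Let $Q_u=\{[uz]\mid z\in U^*\}$. Name the elements $a$ and $b$ of $U$ so that $|Q_a|\le|Q_b|$. Let $N$ be the square of the number of classes, and consider $T(U,b,e,N)$. The first two atoms hold by Lemma~\ref{test lemma}.

Suppose that $s$ witnesses $a\rhd_Ve$. Then $s(a)=*$, because no other instruction has a transition from state $a$. Consider a finite path under $s$ that starts in state $a$, avoids $e$, and has a history $h$ such that $s(h)$ is not a continuation at its last state. State $a$ alone is such a path. By Lemma~\ref{open path}, it suffices to extend every such path to a longer one.

If $s(h)=*$, extend the path to state $b$. Otherwise $s(h)$ is the launch $[b]$. If we had $s(hz)=[bz]$ for all $z\in U^*$, then $Q_h$ would map onto $Q_b$. Since $Q_h\subseteq Q_a$ and $|Q_a|\le|Q_b|$, this would give $[a]\in Q_h$, contrary to $s(a)=*$. So there is a shortest word $z\in U^+$ with $s(hz)\ne[bz]$. As in Lemma~\ref{true implies provable}, we have $|z|<N$. Extend the path through the states $bz'$, where $z'$ ranges over the nonempty prefixes of $z$. At state $bz$, the instruction $s(hz)$ is not a continuation.
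\end{proof}

We can now state the main results.

\begin{theorem}\label{main theorem}
Fix $n\ge3$.
\begin{enumerate}
\item Every memory for which Transitivity is finitely valid, even only with $B=D=V$, has at least $\log_2t$ bits for all $t\ge1$.
\item Transitivity is finitely valid for a symmetric memory that has at most $\log_2t+O((\log\log t)^3)$ bits.
\item Transitivity is valid for a memory that has $O(\log t)$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 follows from Lemmas~\ref{no finite} and~\ref{gap}. Statements 2 and 3 follow from Theorem~\ref{soundness} and Lemmas~\ref{counter patient}, \ref{counter size}, and~\ref{cyclic size}.
\end{proof}

\begin{theorem}\label{trichotomy}
For each formula $\phi\in\Phi$, exactly one of the following holds.
\begin{enumerate}
\item $\vdash_\Fin\phi$. Then $\phi$ is valid for a symmetric finite memory.
\item $\vdash_\Rec\phi$ and $\nvdash_\Fin\phi$. Then every symmetric memory for which $\phi$ is finitely valid has at least $\log_2t$ bits, and some such memory has $(1+o(1))\log_2t$ bits.
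\item $\nvdash_\Rec\phi$. Then $\phi$ is not finitely valid for any memory.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorems~\ref{soundness} and~\ref{completeness}, every theorem of $\Fin$ is a theorem of $\Rec$, so the cases are exclusive. The same two theorems and Lemma~\ref{relay is memory} give the conclusions in cases 1 and 3. In case 2, Theorem~\ref{completeness} excludes all symmetric finite memories, so Lemma~\ref{gap} gives the lower bound. The counter memory gives the upper bound.
\end{proof}

Restarts waste effort. Our last theorem shows that an agent who may not waste any effort needs nearly perfect recall. A {\em weighted} system is a finite system in which each transition costs $0$ or $1$. Let $d(A,C)$ be the least number $m\ge 0$ such that some witness of $A\rhd_VC$ pays at most $m$ on every path from $A$ up to its first view in $C$. Let $d(A,C)=\infty$ if there is no witness. An agent with perfect recall can run two strategies one after the other, so for her
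\begin{equation}\label{triangle inequality}
d(A,E)\le d(A,C)+d(C,E).
\end{equation}

\begin{theorem}\label{triangle}
Suppose that a memory satisfies~(\ref{triangle inequality}) for all sets in all weighted systems. If $h\sim h'$ and some view occurs in neither history, then $h$ and $h'$ become equal when each block of equal consecutive views is contracted to one view. In particular, if $n\ge4$, then the memory has at least $t\log_2(n-2)$ bits.
\end{theorem}
\begin{proof}
Let $e\in V$, $U=V\setminus\{e\}$, $x\in U$, and $N\ge 2$. In $T(U,x,e,N)$, let the launches cost $1$ and all other transitions cost $0$. By Lemma~\ref{test lemma} and~(\ref{triangle inequality}), some witness $s$ of $U\rhd_Ve$ makes at most one launch on each path.

Start this strategy in a one-letter state. In the states that avoid $x$ it must use $*$, and in state $x$ it must launch. After that it must use continuations, because $*$ would lead to state $x$ and force a second launch. By induction, every $h\in U^+$ with $|h|\le N$ is the history of such a path, and $s(h)$ equals $*$ if $h$ avoids $x$ and equals $[h|x]$ otherwise. Since $N$ is arbitrary, $h\sim h'$ implies $h|x\sim h'|x$ for all $h,h'\in U^+$ and all $x\in U$.

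Call a word {\em reduced} if it has no two equal adjacent views. A nonempty reduced word $x_1\cdots x_k$ is a subsequence of $h$ exactly when the cut $h|x_1,\dots,x_k$ is nonempty. Hence equivalent histories in $U^+$ have the same reduced subsequences. The contraction of a history is its unique longest reduced subsequence, which proves the first statement. The second follows because $U^t$ contains $(n-1)(n-2)^{t-1}$ reduced words.
\end{proof}

\section{Conclusion}\label{conclusion section}

Transitivity separates perfect recall from amnesia, but it does not characterize perfect recall. For a fixed number of at least three views and a fixed rule for updating the memory, its cost in finite systems is $(1+o(1))\log_2t$ bits. For symmetric finite memories, the Relay principle marks the exact limit of what can be saved.

Two quantitative questions remain. For infinite systems we have determined the cost only up to a factor that depends on the number of views, and the factor given by Lemma~\ref{cyclic size} is very large. For finite systems, the counter memory has the optimal leading term, but its composed strategies may be very slow. We do not know whether the same leading term is compatible with the constant-factor slowdown of the cyclic memory.

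\end{document}
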